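# Subquadratic-Time Nodewise Regression above the Noise Level for Well-Conditioned Nonparanormal Models

Claude

*Autonomous unpublished manuscript*

**Summary:** Standard algorithms for a conditional dependence graph on $p$ variables examine all pairs of variables, even when the data and the graph have far fewer than $p^2$ entries. We show that this can be avoided. Consider $n$ observations from a nonparanormal model whose latent correlation matrix has eigenvalues bounded away from zero and infinity. Fix $\delta\in(0,1/2)$, and let $C\log p\le n\le p^{1/4}$ for a large constant $C$. With high probability, a randomized algorithm computes all $p$ rank-based nodewise lasso fits with penalties at least $(\log p/n)^{1/2-\delta}$, to any inverse polynomial accuracy, in $O(p^{2-\delta/5})$ arithmetic operations. The graph is recovered exactly within the same bound if its nonzero partial correlations have magnitude at least $\kappa$ and $n\ge C\kappa^{-2/(1-2\delta)}\log p$. The power of $\kappa$ approaches the optimal one as $\delta\to0$, and no irrepresentable or faithfulness condition is needed. When $\delta$ is near $1/2$ and $n$ is at most a small power of $p$, the cost is $O(p^{1.59})$. Under the orthogonal vectors hypothesis, the exponent $1/2$ in the penalty is sharp for worst-case data with bounded sparse eigenvalues. The algorithms rely on fast matrix multiplication, and the results are theoretical.

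**Key words:** computational complexity; graphical model; lasso; nonparanormal model; partial correlation.

## 1. Introduction

Gene networks and brain connectivity maps describe which variables remain associated after all others are taken into account. Under the nonparanormal (NPN) model of Liu et al. (2009), the data are Gaussian up to unknown monotone transformations. The network is then the support of the latent partial correlation matrix. Such networks are usually assumed to be sparse, and the number of variables $p$ may far exceed the sample size $n$.

Neighborhood selection (Meinshausen and Bühlmann, 2006) and the graphical lasso (Friedman et al., 2008) are the standard estimators. Hu and Qiu (2023) proposed regularized rank-based nodewise regression (RRNR) for inference under the NPN model. A central motivation was computation: they report a cost of order $np^2$, against $n^2p^4$ for several earlier procedures. Their theory uses a penalty that exceeds the noise level by a factor of at least $n^\delta$, in order to control the error of the rank transformation.

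The factor $p^2$ comes from checking every variable against every residual. It is also present in fast structure learning algorithms with general guarantees, such as those of Bresler (2015) and Kelner et al. (2020). Peixoto (2024) proposed a subquadratic reconstruction method, but its analysis rests on a conjectured property of a neighbor search heuristic. Rigorous subquadratic algorithms exist for large *marginal* correlations (Valiant, 2015; Karppa et al., 2018; Alman, 2019). These do not identify the graph, since two neighbors may be marginally uncorrelated.

In this paper we show that the slack $n^\delta$ in the RRNR penalty buys a polynomial saving in time. Suppose that the latent eigenvalues are bounded above and below, and that $C\log p\le n\le p^{1/4}$. For every fixed $\delta\in(0,1/2)$, we compute the nodewise lasso estimator itself in subquadratic time. We also recover the graph when its edges have strength at least $C(\log p/n)^{1/2-\delta}$. The exponent of $p$ depends only on $\delta$. To our knowledge, this is the first subquadratic guarantee for general well-conditioned Gaussian graphical models with an exponent that does not deteriorate with the degree, the edge strength or the condition number.

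Three further results complete the picture. If $p$ is of the order of $n$ and $\delta\ge0.28$, the cost under the same eigenvalue condition is nearly linear in the size of the data for bounded degree. With a larger sample, the eigenvalue condition can be replaced by an $\ell_1$ bound on the precision matrix. A conditional lower bound shows that, for worst-case data, the saving disappears at penalties polynomially below the noise level.

Section 2 gives the model, Section 3 the algorithms and their relation to earlier work, and Section 4 the results. Section 5 discusses limitations. Complete proofs follow in the Supporting Information.

## 2. Preliminary and Model

For a vector, $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual norms, and $|\cdot|_0$ counts nonzero entries. For a matrix $\mathbf A$, $\mathbf A_{(j)}$ is its $j$th column and $|\mathbf A|_\infty$ is its largest absolute entry. The notation $\widetilde O$ hides powers of $\log p$. Positive constants $c,C$ may change between occurrences. Throughout, $n\le p$ and
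$$q=n/\log p .$$

The latent $n\times p$ matrix $\mathbf X$ has independent $N(\mathbf 0,\boldsymbol\Sigma)$ rows, where $\boldsymbol\Sigma$ is a nonsingular correlation matrix. Each column is observed after an unknown strictly increasing transformation, so Gaussian data are a special case. Let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$, and note that $\Omega_{jj}\ge1$. The NPN partial correlations and neighborhoods are
$$\rho_{jk}=-\Omega_{jk}(\Omega_{jj}\Omega_{kk})^{-1/2},\qquad \mathcal N_j=\{k\ne j:\rho_{jk}\ne0\}.$$
Put $s_0=\max_j|\boldsymbol\Omega_{(j)}|_0$.

We use the scores of Hu and Qiu (2023). Rank $i<n$ receives $\alpha_i=\Phi^{-1}(i/n)$, and rank $n$ receives $\alpha_n=\Phi^{-1}(1-n^{-2})$. Let $\widehat{\mathbf X}_{(j)}$ be the centered column of scores. All these columns have the same norm $\nu$. Write $\mathbf w_j=\widehat{\mathbf X}_{(j)}/\nu$ and $\mathbf W=(\mathbf w_1,\ldots,\mathbf w_p)$. The nodewise estimators are
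$$\widehat{\boldsymbol\beta}_j=\mathop{\arg\min}_{\boldsymbol\beta:\ \beta_j=0}\Big\{\tfrac12|\mathbf w_j-\mathbf W\boldsymbol\beta|_2^2+\lambda_j\sum_{k\notin\mathcal U_j}|\beta_k|\Big\},\qquad j=1,\ldots,p,\tag{2.1}$$
where $\mathcal U_j$ is a set of unpenalized coordinates not containing $j$. With $\mathcal U_j=\emptyset$, this is the RRNR lasso, its penalty being multiplied by $n/(2\nu^2)\to1/2$.

Running time counts real arithmetic operations, square roots, comparisons and random draws at unit cost. Sparse vectors are stored as lists. Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $\lceil a\rceil\times\lceil b\rceil$ matrix by a $\lceil b\rceil\times\lceil c\rceil$ matrix. Let $\omega(r)$ be the infimum of the $x$ with $\mathrm{MM}(N,N^r,N)=O(N^x)$, and let $\omega=\omega(1)$. It is known that $\omega<2.372$ and $\omega(0.3)=2$ (Vassilevska Williams et al., 2024). For $0<\delta<1/2$ define
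$$\chi(\delta)=\inf_{0<r\le1}\frac{\omega(r)}{1+r\delta},\qquad\text{so that}\qquad \frac43\le\chi(\delta)\le\min\Big\{2-\frac\delta2,\ \frac{\omega}{1+\delta}\Big\}.\tag{2.2}$$
The upper bounds come from $r=0.3$ and $r=1$. The function $\chi$ is continuous.

## 3. Method

The $p$ regressions are advanced together, so that one search serves all of them.

### 3.1 *Batched nodewise regression*

Let $L$ be the sparse eigenvalue bound in Condition 1 below, and let $\lambda\le\min(1,\lambda_1,\ldots,\lambda_p)$. Each node starts at $\boldsymbol\beta=\mathbf 0$ and passes through the penalties $\mu=2^i\lambda_j$, for $i=\lceil\log_2(1/\lambda)\rceil,\ldots,0$. At each penalty it takes $O(\log p)$ proximal gradient steps. With $\mathbf r=\mathbf w_j-\mathbf W\boldsymbol\beta$ and $a_k=\mathbf w_k^{\mathrm T}\mathbf r$, a step sets
$$\beta_k^+=\begin{cases}\beta_k+a_k/L,&k\in\mathcal U_j,\\ \operatorname{sign}(\beta_k+a_k/L)\,\big(|\beta_k+a_k/L|-\mu/L\big)_+,&k\notin\mathcal U_j\cup\{j\}.\end{cases}\tag{3.1}$$

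We compute $a_k$ directly on $\mathcal U_j$ and on the current support. Any other coordinate stays zero unless $|a_k|>\mu$. Put $\mathbf u_j=(\lambda/\mu)\mathbf r$. One step for all nodes then reduces to the following problem:
$$\text{list all pairs }(j,k)\text{ with }|\mathbf u_j^{\mathrm T}\mathbf w_k|\ge\lambda,\text{ together with these inner products.}\tag{3.2}$$

### 3.2 *Search procedure*

Almost all inner products in (3.2) will be at most $2\tau$ in magnitude, for a noise level $\tau$ well below $\lambda$. Raising them to a power $h$ widens this gap. For blocks $I,J$ of $g$ indices and independent random signs $\sigma_j,\sigma_k'$, consider
$$\sum_{j\in I}\sum_{k\in J}\sigma_j\sigma'_k(\mathbf u_j^{\mathrm T}\mathbf w_k)^h=\Big\langle\sum_{j\in I}\sigma_j\mathbf u_j^{\otimes h},\ \sum_{k\in J}\sigma'_k\mathbf w_k^{\otimes h}\Big\rangle.\tag{3.3}$$
The small terms contribute about $g(2\tau)^h$, so one term of size $\lambda^h$ is visible for $g$ up to about $(\lambda/2\tau)^h$. A single matrix product gives (3.3) for all $(p/g)^2$ pairs of blocks. Web Appendix A gives two ways to locate the large entries inside the flagged blocks.

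### 3.3 *Graph selection procedure*

Start with $\mathcal U_j=\emptyset$ and $\lambda_j=\lambda$. Solve (2.1) to $\ell_2$ accuracy $1/p$, and replace $\mathcal U_j$ by the set of coordinates whose fitted magnitude is at least $6L\lambda$. After $\lceil\log_2p\rceil$ rounds, report $\mathcal U_j$ as the neighborhood of $j$.

### 3.4 *Connections to the existing methods*

Powering, block aggregation and fast multiplication were combined by Valiant (2015) for the light bulb problem, which asks for one correlated pair among otherwise independent vectors. Karppa et al. (2018) formed the block sums by a second matrix product. Their exponent $2\omega/3$ is the best we know that is uniform in the correlation, and the tradeoff (2.2) also comes from their scheme. Alman (2019) gave a version based on polynomial expansions. Our first two search lemmas adapt these methods. They also use a tree descent, as in Shwartz and Nadler (2016), and an encoding of indices, as in Pagh (2013).

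The homotopy in Section 3.1 and the sparsity of its iterates follow Xiao and Zhang (2013). Section 3.3 is the multi-stage convex relaxation of Zhang (2013). Nearest neighbor search has been used inside sparse regression by Dhillon et al. (2011) and Thanei et al. (2018). With such hashing methods, the saving in the exponent vanishes as the relevant correlations tend to zero.

The new step is the reduction between the two problems. A sparse eigenvalue bound supplies the gap needed in (3.3) for every residual, including those generated adaptively. It also limits the number of searches to $O(\log^2p)$. This matters because a factor polynomial in the degree could erase the saving when $\delta$ is small.

## 4. Theory

We first treat a fixed data matrix, under the sparse Riesz condition of Zhang and Huang (2008).

**CONDITION 1:** The columns of $\mathbf W$ have unit norm. For an integer $m\le n$ and a constant $L\ge1$, we have $L^{-1}|\mathbf v|_2^2\le|\mathbf W\mathbf v|_2^2\le L|\mathbf v|_2^2$ whenever $|\mathbf v|_0\le m$.

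**THEOREM 1:** *Assume Condition 1, $m\tau^2\ge30000L^3$ and $12\tau\le\lambda\le\min(1,\lambda_1,\ldots,\lambda_p)$. Let $s\in[1,4L/\tau^2]$ be such that, for each $j$, $|\mathcal U_j|\le s$ and some $\boldsymbol\beta_j^*$ with $j$th entry zero satisfies*
$$|\boldsymbol\beta_j^*|_0\le s,\qquad\max_{k\ne j}|\mathbf w_k^{\mathrm T}(\mathbf w_j-\mathbf W\boldsymbol\beta_j^*)|\le\tau.\tag{4.1}$$
*Such vectors always exist for $s=4L/\tau^2$. The minimizers in (2.1) are unique. For any fixed $A>0$, with probability $1-O(p^{-3})$, all of them can be computed to $\ell_2$ accuracy $p^{-A}$ at either of the following costs.*

*(a) For any fixed integer $h\ge1$ and $g=(\lambda/\tau)^h$, the cost is $\widetilde O\{\mathrm{MM}(p/g,n^h,p/g)+psn^h\}$.*

*(b) Given $\delta\in(0,1/2)$ and $\varepsilon>0$, there is $c>0$ such that the cost is $O(p^{\chi(\delta)+\varepsilon}+np^{1+\varepsilon})$ whenever $p^{-c}\le\tau\le c$ and $\lambda\ge\tau^{1-2\delta}$.*

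The probability refers only to the algorithm, which does not need to know $s$ or $\boldsymbol\beta_j^*$. To apply the theorem to ranks, we use the eigenvalue condition of Hu and Qiu (2023).

**CONDITION 2:** The eigenvalues of $\boldsymbol\Omega$ lie in $[M^{-1},M]$ for a known constant $M$.

Let $\boldsymbol\beta_j$ be the population regression vector, with entries $-\Omega_{jk}/\Omega_{jj}$ for $k\ne j$ and zero at $j$. Let $\boldsymbol\beta_j^o$ be the least squares fit of $\mathbf w_j$ on the columns in $\mathcal N_j$.

**PROPOSITION 1:** If $q$ exceeds a sufficiently large constant, the following hold with probability $1-O(p^{-2})$.

(i) For an absolute constant $C$, $|\mathbf W^{\mathrm T}\mathbf W-\boldsymbol\Sigma|_\infty\le Cq^{-1/2}$.

(ii) Under Condition 2, Condition 1 holds with $L=16M$ and $m=\lfloor cq\rfloor$.

(iii) If in addition $s_0\le m$, then for all $j$, with $\tau=q^{-1/2}\log q$,
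$$|\boldsymbol\beta_j^o-\boldsymbol\beta_j|_\infty\le\tau,\qquad\max_{k\ne j}|\mathbf w_k^{\mathrm T}(\mathbf w_j-\mathbf W\boldsymbol\beta_j^o)|\le\tau .$$
In (ii) and (iii), the constants depend only on $M$.

Bounds like (i) and (ii) were obtained for van der Waerden scores by Zhao (2026), whose Lipschitz coupling we use. Part (iii) also needs cancellation among the rank errors of different columns. The next two theorems are the main results.

**THEOREM 2:** *Fix $\delta\in(0,1/2)$ and $A,\varepsilon>0$, and assume Condition 2. There are constants $c,C$, depending only on $M,\delta,\varepsilon$, with the following property. Let $C\log p\le n\le p$, $\mathcal U_j=\emptyset$ and $\lambda_j\ge(\log p/n)^{1/2-\delta}$ for all $j$. With probability $1-O(p^{-1})$, all the estimators (2.1) can be computed to $\ell_2$ accuracy $p^{-A}$ in time*

*(i) $O(p^{2-\delta/5})$, if $n\le p^{1/4}$;*

*(ii) $O(p^{\chi(\delta)+\varepsilon})$, if $n\le p^c$;*

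*(iii) $\widetilde O\{\mathrm{MM}(pn^{-\delta},n,pn^{-\delta})+nps_0\}$, in general.*

Parts (i) and (ii) assume no sparsity of $\boldsymbol\Omega$. In (iii), suppose that $p=O(n)$ and $\delta\ge0.28$. Splitting the product into square blocks bounds its cost by $O(np^{0.72\times1.372})=o(np)$. The total is then $\widetilde O(nps_0)$, while reading the data already costs $np$.

The penalties in Proposition 1 of Hu and Qiu (2023) have order at least $(\log p)n^{-1/2+\delta}$, so Theorem 2 covers their lasso fits. Once the residuals are stored, their bias-corrected estimate of any specified $\rho_{jk}$ takes $O(n)$ further operations.

**THEOREM 3:** *Fix $\delta\in(0,1/2)$ and $\varepsilon>0$. Assume Condition 2, and suppose that every nonzero $\rho_{jk}$ has magnitude at least $\kappa\in(0,1)$. If*
$$C\kappa^{-2/(1-2\delta)}\log p\le n\le p$$
*for a sufficiently large $C=C(M,\delta,\varepsilon)$, then with probability $1-O(p^{-1})$ the procedure of Section 3.3, with $\lambda=(\log p/n)^{1/2-\delta}$, recovers every neighborhood exactly. Its running time obeys (i)–(iii) of Theorem 2 in the corresponding ranges of $n$.*

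Even with unlimited computation, order $\kappa^{-2}\log p$ observations are needed to find a single weak edge (Wang et al., 2010). Thus, in the range $n\le p^{1/4}$, an arbitrarily small increase in the power of $1/\kappa$ suffices for subquadratic time. For fixed $\kappa$, part (ii) gives time $O(p^{1.91})$ with $C\kappa^{-3}\log p$ observations and $O(p^{1.87})$ with $C\kappa^{-4}\log p$. As $\delta\to1/2$, the bound $\omega/(1+\delta)$ tends to $2\omega/3<1.59$. A whole graph is then learned with the light bulb exponent for a single edge.

The next result drops Condition 2, at the price of a larger sample.

**THEOREM 4:** *For every $\varepsilon>0$ there are $A,c>0$ with the following property. Let $s_1$ be a known bound on $\max_j|\boldsymbol\Omega_{(j)}|_1$, let $t\in(0,1/2]$, and suppose that $s_1/t\le p^c$. From $n=\lceil(s_1/t)^A\log p\rceil$ observations one can compute, in time $O(p^{2\omega/3+\varepsilon})$, a sparse matrix $(\widetilde\rho_{jk})$ such that $\max_{j\ne k}|\widetilde\rho_{jk}-\rho_{jk}|\le t$ with probability $1-O(p^{-1})$.*

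This class allows every pair of variables to be strongly correlated. For example, the model with all correlations equal to $1/2$ admits $s_1=4$. Theorem 4 also addresses the hypotheses $|\rho_{jk}|\le c_0$ raised in the discussion of Hu and Qiu (2023). On its event, rejecting when $|\widetilde\rho_{jk}|>c_0+t$ makes no false rejection and finds every pair with $|\rho_{jk}|>c_0+2t$.

We next ask whether the restriction on the penalty is needed. Consider data satisfying Condition 1 with
$$L=2,\qquad p^{1/11}\le m\le n\le p^{1/4}.\tag{4.2}$$
For $\mathcal U_j=\emptyset$ and $\lambda\ge m^{-1/2+\delta}$, Theorem 1(a) with $h=1$ gives time $p^{2+o(1)}m^{-2\delta}$.

The *orthogonal vectors hypothesis* concerns two lists of $p$ vectors in $\{0,1\}^{\lceil C\log p\rceil}$. It states that for each $\varepsilon>0$ there is a $C$ for which no bounded-error algorithm decides, in time $O(p^{2-\varepsilon})$, whether some vector of the first list is orthogonal to one of the second. We assume it in our model of computation. Its word RAM version follows from the randomized strong exponential time hypothesis (Williams, 2005).

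**THEOREM 5:** *Assume the orthogonal vectors hypothesis, and fix $\delta,\varepsilon>0$. No bounded-error algorithm running in time $O(p^{2-\varepsilon})$ can return, for every $j$, a vector within $\ell_2$ distance $1/p$ of a minimizer of (2.1), for all $\mathbf W$ satisfying Condition 1 with (4.2), $\mathcal U_j=\emptyset$ and all common penalties $\lambda\ge m^{-1/2-\delta}$.*

The threshold for subquadratic computation over this class is therefore $\lambda=m^{-1/2}$, up to subpolynomial factors. Theorem 5 concerns worst-case data. For Gaussian data we have an unconditional bound, which applies only to block aggregation.

**PROPOSITION 2:** Let $n\ge2$, $\delta\in[0,1/2)$ and $0\le\kappa\le n^{-1/2+\delta}$. Under $\mathrm E_\kappa$, let $(x_i,y_i)$, $i\le n$, be independent standard normal pairs with correlation $\kappa$. If $\mathcal K=\sum_{l=1}^Rf_l(\mathbf x)g_l(\mathbf y)$ with square integrable factors, then $|\mathrm E_\kappa\mathcal K|\le2R^\delta(\mathrm E_0\mathcal K^2)^{1/2}$.

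A signed sum of $\mathcal K$ over a $g\times g$ block has null standard deviation $g(\mathrm E_0\mathcal K^2)^{1/2}$. The mean contribution of one correlated pair can match it only if $g\le2R^\delta$. The tensor powers in (3.3), with $h$ fixed and $R=n^h$, reach this block size up to logarithmic factors.

## 5. Discussion

The algorithms never form the sample correlation matrix, yet they return the usual nodewise estimator. For graph selection, additional observations can be exchanged for a smaller exponent in the running time.

There are three limitations. First, we need $\delta>0$. We therefore do not reproduce the false discovery rate procedure of Hu and Qiu (2023) for the nulls $\rho_{jk}=0$, whose cut-off has order $(\log p/n)^{1/2}$. Whether Gaussian data permit a uniform subquadratic exponent at that level remains open here. Second, the sample size exponent in Theorem 4 is large. Third, the bounds use asymptotically fast matrix multiplication and exact arithmetic. We report no experiments and make no claim about speed at practical sizes.

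## Supporting Information

### Web Appendix A. Three search lemmas

In this appendix, $\mathbf u_1,\ldots,\mathbf u_p$ and $\mathbf w_1,\ldots,\mathbf w_p$ are arbitrary vectors in the unit ball of $\mathbb R^n$, and $a_{jk}=\mathbf u_j^{\mathrm T}\mathbf w_k$. We call $j$ a row and $k$ a column. A pair is *light* if $|a_{jk}|\le2\tau$, *heavy* otherwise, and a *target* if $|a_{jk}|\ge\lambda$.

We use one elementary fact repeatedly. For a random sign $\sigma$ and fixed $x,y$,
$$\mathbb P(|\sigma x+y|\ge|x|)\ge1/2.\tag{A.1}$$

**LEMMA 1:** *Let $\lambda\ge12\tau$, fix an integer $h\ge1$, and put $g=(\lambda/\tau)^h$ and $H=\sum_{\rm heavy}\min(1,a_{jk}^2/\lambda^2)$. With probability $1-O(p^{-4})$, problem (3.2) is solved in time $\widetilde O\{\mathrm{MM}(p/g,n^h,p/g)+(p+H)n^h\}$.*

*Proof.* Pad with zero vectors so that $p$ is a power of two. Let $g_0$ be the largest power of two not exceeding $\min\{p,(\lambda/2\tau)^h/6\}$. Draw $C\log p$ independent sets of signs. For dyadic blocks $I,J$ of equal size at most $g_0$, say that $(I,J)$ *passes* if (3.3) has magnitude at least $\lambda^h$ in at least one eighth of the draws.

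If $I\times J$ contains a target, apply (A.1) first to its column sign and then to its row sign. Each draw reaches $\lambda^h$ with probability at least $1/4$. If instead $\sum_{I\times J}a_{jk}^{2h}\le\lambda^{2h}/16$, Chebyshev's inequality bounds this probability by $1/16$. By Hoeffding's inequality and a union bound, with probability $1-O(p^{-4})$, all block pairs of the first kind pass and none of the second kind do.

Light pairs contribute at most $g_0^2(2\tau)^{2h}\le\lambda^{2h}/36$ to this sum. A passing block pair therefore has $\sum_{\rm heavy}(a_{jk}/\lambda)^{2h}>1/32$, and so contributes at least $1/32$ to $H$. Hence at most $32H$ block pairs of each size pass.

All dyadic sums of the signed tensors cost $O(pn^h)$ per draw. Test all block pairs of size $g_0$ by matrix multiplication, at cost $O\{\mathrm{MM}(p/g,n^h,p/g)\}$ per draw. Then recursively test the four children of each passing pair by direct inner products. This takes $O(H\log p)$ tests, each of cost $\widetilde O(n^h)$. Every target survives to the last level, where we evaluate $a_{jk}$ exactly. ∎

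**LEMMA 2:** *For $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that $p^{-c}\le\tau\le c$, $\lambda\ge\tau^{1-2\delta}$, and each row has at most $D=p^{\varepsilon/4}$ heavy pairs. With probability $1-O(p^{-4})$, problem (3.2) is solved in time $O(p^{\chi(\delta)+\varepsilon}+np^{1+\varepsilon})$.*

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $c$. Note that a small $c$ forces $p$ to be large.

*Projection.* Multiply all vectors by a normalized random sign matrix with $n'=\lceil C\tau^{-2}\log p\rceil$ rows. With probability $1-O(p^{-4})$, every new inner product $\widetilde a_{jk}$ is within $\tau$ of $a_{jk}$. This is the Johnson–Lindenstrauss lemma (Achlioptas, 2003) with polarization. Condition on this event, and put $\lambda_0=\tau^{1-2\delta}$. Light pairs have $|\widetilde a_{jk}|\le3\tau$, and targets have $|\widetilde a_{jk}|\ge\lambda_0/2>3\tau$.

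*Parameters.* Fix $r\in(0,1]$ with $\omega(r)/(1+r\delta)\le\chi(\delta)+\varepsilon/4$. Let $g=\lceil p^{r\delta/(1+r\delta)}\rceil$ and $N=\lceil p/g\rceil$. Then $g=O(p^{1/3})$, and $g$ has order $N^{r\delta}$. Let $h$ be the least integer with
$$(\lambda_0/6\tau)^{2h}\ge g\log^2p.\tag{A.2}$$
Since $\log(1/c)\le\log(1/\tau)\le c\log p$, we have $4\delta h\log(1/\tau)=\{1+o(1)\}\log g$. The number $Q$ of monomials of degree $h$ in $n'$ variables thus satisfies
$$Q\le\{e(n'+h)/h\}^h\le\{C\tau^{-2}\log(1/\tau)\}^h=N^{r/2+o(1)}.$$
Let $\phi(\mathbf x)\in\mathbb R^Q$ list these monomials, weighted by the square roots of their multinomial coefficients. Then $\phi(\mathbf x)^{\mathrm T}\phi(\mathbf y)=(\mathbf x^{\mathrm T}\mathbf y)^h$. The Frobenius inner product of $\phi(\mathbf x)\phi(\mathbf x)^{\mathrm T}$ and $\phi(\mathbf y)\phi(\mathbf y)^{\mathrm T}$ is $(\mathbf x^{\mathrm T}\mathbf y)^{2h}$.

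*One trial.* Split the rows into $N$ blocks of size at most $g$. Do the same for the columns after a uniform random permutation, and draw fresh signs. Let $\mathcal B_0$ contain all columns. For $b\ge1$, let $\mathcal B_b$ contain those whose $b$th binary digit is one. Compute
$$S_b(I,J)=\sum_{j\in I}\ \sum_{k\in J\cap\mathcal B_b}\sigma_j\sigma_k'\widetilde a_{jk}^{2h},\qquad 0\le b\le\lceil\log_2(p+1)\rceil .$$
Put $T=(\lambda_0/2)^{2h}$. Whenever $|S_0(I,J)|\ge T/2$, form the integer $k$ whose digits are the indicators of $|S_b(I,J)|\ge T/2$. If it is a column index, compute $\widetilde a_{jk}$ for all $j\in I$, and keep the pairs with $|\widetilde a_{jk}|\ge\lambda_0/2$. Run $C\log p$ trials, and evaluate $a_{jk}$ exactly for the distinct pairs kept.

*Correctness.* Apply Hoeffding's inequality to the column signs and then to the row signs. With probability $1-O(p^{-4})$, the light pairs contribute at most $Cg(\log p)(3\tau)^{2h}$ in magnitude to every $S_b(I,J)$ in every trial. By (A.2), this is at most $T/4$.

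Fix a target $(j,k)\in I\times J$. At most $gD$ columns form a heavy pair with a row of $I$. The probability that one of them other than $k$ falls in $J$ is $O(g^2D/p)$, which is at most $1/2$. If none does, the heavy pairs contribute $\mathbb I(k\in\mathcal B_b)Z$ to $S_b(I,J)$, where $Z$ does not depend on $b$. By (A.1), $|Z|\ge T$ with conditional probability at least $1/2$.

These two events occur together with probability at least $1/4$, independently across trials. When they occur and the light bound holds, $k$ is read correctly and $(j,k)$ is kept. A union bound shows that all targets are found.

*Cost.* Each flagged block pair contains a heavy pair, so there are at most $pD$ of them per trial. Checking them costs $O(pDgn')\le N^2Dp^{o(1)}$, because $pg=O(N^2)$. Only heavy pairs are kept, so exact evaluation costs $O(npD)$. The projection costs $np^{1+o(1)}$, and the maps $\phi$ cost $O(pQh)\le N^{2+o(1)}$.

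A signed block sum of the matrices $\phi\phi^{\mathrm T}$ is the product of a $Q\times g$ matrix and a $g\times Q$ matrix. Using square blocks of side $g$, all such sums cost
$$N^{1+r+o(1)}g^{\omega-2}\le N^{r+\omega-1+o(1)}\le N^{\omega(r)+o(1)}.$$
The last step uses $\omega\le\omega(r)+1-r$, which follows by splitting the inner dimension of a square product. Finally, all $S_b(I,J)$ cost $\widetilde O\{\mathrm{MM}(N,Q^2,N)\}\le N^{\omega(r)+o(1)}$. Since $\omega(r)\ge2$, the total is at most $p^{\chi(\delta)+\varepsilon/2+o(1)}+np^{1+\varepsilon/4+o(1)}$. ∎

The third lemma makes no assumption on the number of heavy pairs.

**LEMMA 3:** *For $\varepsilon\in(0,1)$ there are $c>0$ and $\zeta\ge1$ with the following property. If $p^{-c}\le\lambda\le c$, then with probability $1-O(p^{-4})$ and in time $O(p^{2\omega/3+\varepsilon}+np^{1+\varepsilon})$ one can, for every $j$, either find $k\ne j$ with $|a_{jk}|\ge\lambda^\zeta$ or correctly report that $\max_{k\ne j}|a_{jk}|<\lambda$.*

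*Proof.* Choose $\delta<1/2$ with $\chi(\delta)\le2\omega/3+\varepsilon/2$. Put $\ell=\lceil16/\varepsilon\rceil$ and $\zeta=(1-2\delta)^{-\ell}$. Define $\theta_0=\lambda$ and $\theta_{i+1}=\theta_i^{1/(1-2\delta)}$, so that $\theta_\ell=\lambda^\zeta$. Let $n_i(j)$ count the $k\ne j$ with $|a_{jk}|\ge\theta_i$.

We process $i=\ell-1,\ldots,0$. Before step $i$, every unresolved row will satisfy $n_{i+1}(j)<p^{(i+1)/\ell}$. This is automatic at the start.

At step $i$, keep each column independently with probability $\min(1,10p^{-i/\ell}\log p)$. Chernoff's inequality gives two facts with probability $1-O(p^{-4})$. Every unresolved row has $O(p^{1/\ell}\log p)\le p^{\varepsilon/8}$ kept columns with $|a_{jk}|\ge\theta_{i+1}$. Every row with $n_i(j)\ge p^{i/\ell}$ has a kept column $k\ne j$ with $|a_{jk}|\ge\theta_i$.

Replace resolved rows and discarded columns by zero. Apply Lemma 2 with $(\lambda,\tau,\varepsilon)$ equal to $(\theta_i,\theta_{i+1},\varepsilon/2)$, which is allowed for small $c$. Resolve every row for which a column $k\ne j$ is found. The remaining rows have $n_i(j)<p^{i/\ell}$, as required. After the last step they have $n_0(j)=0$. ∎

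### Web Appendix B. Proof of Theorem 1

*A counting bound.* If $|\mathbf u|_2\le1$ and $m\theta^2\ge L$, then
$$\#\{k:|\mathbf w_k^{\mathrm T}\mathbf u|>\theta\}<L/\theta^2.\tag{B.1}$$
Indeed, a nonempty set $\mathcal A$ of at most $m$ such indices has $|\mathcal A|\theta^2<|\mathbf W_{\mathcal A}^{\mathrm T}\mathbf u|_2^2\le L$. This excludes $|\mathcal A|=m$ and then gives (B.1).

A lasso solution with penalty $\tau$ and no unpenalized coordinates has residual norm at most one. Its residual correlations have magnitude at most $\tau$, with equality on its support. By (B.1) with $\theta=\tau/2$, it satisfies (4.1) with $s=4L/\tau^2$.

Now fix $j$ and omit it from the notation. For $\mu\ge\lambda$, let $F_\mu$ be the objective (2.1) with penalty $\mu$. It is coercive because the columns in $\mathcal U$ are linearly independent. By the optimality conditions and (B.1), any minimizer $\widehat{\boldsymbol\beta}$ has at most $s+L/\tau^2\le m/2$ nonzero entries. Hence, whenever $|\boldsymbol\beta|_0\le m/2$,
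$$F_\mu(\boldsymbol\beta)-F_\mu(\widehat{\boldsymbol\beta})\ge\tfrac12|\mathbf W(\boldsymbol\beta-\widehat{\boldsymbol\beta})|_2^2\ge|\boldsymbol\beta-\widehat{\boldsymbol\beta}|_2^2/(2L).\tag{B.2}$$
In particular, the minimizer is unique.

*Sparsity of the iterates.* Put $G_\mu(\boldsymbol\beta)=F_\mu(\boldsymbol\beta)-F_\mu(\boldsymbol\beta^*)$ and $\bar s=3300L^2s$, so that $\bar s\le m/2$. Call $\boldsymbol\beta$ *good at $\mu$* if
$$|\boldsymbol\beta|_0\le\bar s,\qquad F_\mu(\boldsymbol\beta)\le1/2,\qquad G_\mu(\boldsymbol\beta)\le40L\mu^2s.$$
Let $\boldsymbol\beta$ be good, $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta^*$ and $\mathcal S=\mathcal U\cup\operatorname{supp}(\boldsymbol\beta^*)$. By (4.1),
$$G_\mu(\boldsymbol\beta)\ge\tfrac12|\mathbf W\boldsymbol\Delta|_2^2+(\mu-\tau)|\boldsymbol\Delta|_1-2\mu|\boldsymbol\Delta_{\mathcal S}|_1 .$$
Condition 1 gives $2\mu|\boldsymbol\Delta_{\mathcal S}|_1\le2\mu(2sL)^{1/2}|\mathbf W\boldsymbol\Delta|_2\le|\mathbf W\boldsymbol\Delta|_2^2/4+8L\mu^2s$. Therefore
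$$\tfrac14|\mathbf W\boldsymbol\Delta|_2^2+\tfrac\mu2|\boldsymbol\Delta|_1\le G_\mu(\boldsymbol\beta)+8L\mu^2s\le48L\mu^2s.\tag{B.3}$$

The residual has norm at most one. By (B.1), the set $\mathcal H=\{k\ne j:|a_k|>2\tau\}$ has fewer than $m$ elements. On this set, (4.1) gives $|a_k|\le2|\mathbf w_k^{\mathrm T}\mathbf W\boldsymbol\Delta|$. It follows that
$$\sum_{k\in\mathcal H}a_k^2\le4L|\mathbf W\boldsymbol\Delta|_2^2\le768L^2\mu^2s.\tag{B.4}$$
If $k\notin\mathcal S$ and $\beta_k^+\ne0$, then $|\Delta_k|>\mu/(2L)$ or $|a_k|>\mu/2$. By (B.3) and (B.4), these two cases cover at most $192L^2s$ and $3072L^2s$ indices. Thus $|\boldsymbol\beta^+|_0\le\bar s$.

*Convergence.* The vector $\boldsymbol\beta^+$ minimizes, over $\mathbf b$, the linearized loss plus the penalty plus $(L/2)|\mathbf b-\boldsymbol\beta|_2^2$. Condition 1 applies to $\boldsymbol\beta^+-\boldsymbol\beta$, so convexity of the loss gives
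$$F_\mu(\boldsymbol\beta^+)\le\min_{\mathbf b}\{F_\mu(\mathbf b)+(L/2)|\mathbf b-\boldsymbol\beta|_2^2\}.$$
Taking $\mathbf b=\boldsymbol\beta$ shows that $\boldsymbol\beta^+$ is good. Taking $\mathbf b=\boldsymbol\beta+(\widehat{\boldsymbol\beta}-\boldsymbol\beta)/(2L^2)$ and using (B.2) gives
$$F_\mu(\boldsymbol\beta^+)-F_\mu(\widehat{\boldsymbol\beta})\le\{1-1/(4L^2)\}\{F_\mu(\boldsymbol\beta)-F_\mu(\widehat{\boldsymbol\beta})\}.$$

Since $\mu^2\ge1/p$, after $O(\log p)$ steps we have $G_\mu(\boldsymbol\beta)\le\mu^2s$. The first inequality in (B.3) then yields
$$G_{\mu/2}(\boldsymbol\beta)\le G_\mu(\boldsymbol\beta)+\tfrac\mu2|\boldsymbol\Delta|_1\le10L\mu^2s.$$
So $\boldsymbol\beta$ is good at $\mu/2$. The zero vector is good at the first penalty, which is at least one. By induction every iterate is good. At the last penalty, $O(\log p)$ steps and (B.2) give accuracy $p^{-A}$.

*Cost.* There are $O(\log^2p)$ steps. Apart from the search, each costs $\widetilde O(nps)$ for all nodes together. The queries $\mathbf u_j=(\lambda/\mu)\mathbf r$ lie in the unit ball, and their heavy columns lie in $\mathcal H\cup\{j\}$. By (B.4), Lemma 1 applies with $H\le p(1+768L^2s)$, which proves (a). By (B.1), each row has at most $L/\tau^2$ heavy pairs. Lemma 2, with a smaller $\varepsilon$ and a small $c$, then proves (b). Each search uses fresh randomness, so a union bound gives the stated probability. ∎

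### Web Appendix C. Proof of Proposition 1

*The rank error.* Let $\mathbf P$ be the centering projection, and put $\boldsymbol\eta_k=\widehat{\mathbf X}_{(k)}-\mathbf P\mathbf X_{(k)}$. Let $\xi_k$ be the Euclidean distance between $(\alpha_1,\ldots,\alpha_n)$ and the sorted column $\mathbf X_{(k)}$. Then $|\boldsymbol\eta_k|_2\le\xi_k$. Sorting is a contraction, so $\xi_k$ is a 1-Lipschitz function of $\mathbf X_{(k)}$.

We claim that $\mathrm E\xi_k^2\le C\log n$. By Mills' inequality, $\Phi^{-1}(u)$ is a Lipschitz function of $\log\{u/(1-u)\}$. The logit of the $i$th uniform order statistic is distributed as $\log\Gamma_i-\log\Gamma'_{n+1-i}$, for independent gamma variables with the indicated shapes. Also $\mathrm E\log^2(\Gamma_i/i)\le C/i$. The $i$th term of $\mathrm E\xi_k^2$ is therefore at most $C/i+C/(n-i)$ for $i<n$. The last term is $O(\log n)$, and the claim follows.

Gaussian concentration and $n\le p$ now give $\max_k\xi_k\le C(\log p)^{1/2}$ with probability $1-O(p^{-2})$. Moreover $|\nu-\mathrm E|\mathbf P\mathbf X_{(k)}|_2|\le\mathrm E\xi_k$, so $\nu=n^{1/2}+O\{(\log n)^{1/2}\}$.

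*Parts (i) and (ii).* The matrix $\mathbf X^{\mathrm T}\mathbf P\mathbf X$ is Wishart with $n-1$ degrees of freedom. Bernstein's inequality gives $|\mathbf X^{\mathrm T}\mathbf P\mathbf X/n-\boldsymbol\Sigma|_\infty\le Cq^{-1/2}$ with probability $1-O(p^{-2})$. The bounds on $\boldsymbol\eta_k$ and $\nu$, with the Cauchy–Schwarz inequality, give (i).

For (ii), apply the Gaussian singular value bounds to each of the at most $p^m$ supports. If $c$ is small, then with probability $1-O(p^{-2})$,
$$\tfrac34|\boldsymbol\Sigma^{1/2}\mathbf v|_2\le n^{-1/2}|\mathbf P\mathbf X\mathbf v|_2\le\tfrac54|\boldsymbol\Sigma^{1/2}\mathbf v|_2\quad\text{whenever }|\mathbf v|_0\le m.$$
For these $\mathbf v$, we also have $|\sum_kv_k\boldsymbol\eta_k|_2\le C(m\log p)^{1/2}|\mathbf v|_2\le(n/M)^{1/2}|\mathbf v|_2/4$. Since $1/2\le\nu/n^{1/2}\le2$, part (ii) follows.

*Part (iii).* Fix $j$, and let $\mathbf b=\boldsymbol\Omega_{(j)}/\Omega_{jj}$. Then $|\mathbf b|_2\le M$, $|\mathbf b|_0\le q$, and
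$$\nu(\mathbf w_j-\mathbf W\boldsymbol\beta_j)=\mathbf P\mathbf X\mathbf b+\mathbf d,\qquad\mathbf d=\sum_kb_k\boldsymbol\eta_k .$$
We first show that, with probability $1-O(p^{-4})$,
$$|\mathbf d|_2^2\le C\log q\,\log p.\tag{C.1}$$

Choose $K=C(\log n)^{1/2}$ so large that $\mathrm E(\xi_k-K/2)_+^2\le1/n$. Write $\boldsymbol\eta_k'=\boldsymbol\eta_k\mathbb I(\xi_k\le K)$ and $\mathbf d'=\sum_kb_k\boldsymbol\eta_k'$. Then
$$|\mathbf d-\mathbf d'|_2\le2MV,\qquad V^2=\sum_{k:\,b_k\ne0}(\xi_k-K/2)_+^2 .$$
We have $\mathrm EV^2\le1$, and $V$ is an $M^{1/2}$-Lipschitz function of a standard Gaussian matrix. Thus $V\le C(\log p)^{1/2}$ with probability $1-O(p^{-4})$.

The entries of $\boldsymbol\eta_k'$ are exchangeable and sum to zero, so $\mathrm E\boldsymbol\eta_k'=\mathbf 0$. We use the following case of Chen et al. (2015, Theorem 1). If jointly Gaussian standard normal vectors $\mathbf Y_k$ have joint covariance at most $M\mathbf I$, then $\mathrm E\prod_kf_k(\mathbf Y_k)\le\prod_k\{\mathrm Ef_k(\mathbf Y_k)^M\}^{1/M}$ for nonnegative $f_k$.

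Let $\mathbf d^\circ$ be formed like $\mathbf d'$ from independent copies of the $\boldsymbol\eta_k'$. For every $\mathbf z\in\mathbb R^n$,
$$\mathrm E\exp(\mathbf z^{\mathrm T}\mathbf d')\le\prod_k\{\mathrm E\exp(Mb_k\mathbf z^{\mathrm T}\boldsymbol\eta_k')\}^{1/M}\le\mathrm E\exp(M\mathbf z^{\mathrm T}\mathbf d^\circ).$$
The second step holds because each expectation in the product is at least one. Averaging over $\mathbf z\sim N(\mathbf 0,2t\mathbf I)$ gives $\mathrm E\exp(t|\mathbf d'|_2^2)\le\mathrm E\exp(tM^2|\mathbf d^\circ|_2^2)$.

For independent centered vectors with norms at most $B_k$, the norm of the sum exceeds $x$ with probability at most $2\exp\{-x^2/(2\sum_kB_k^2)\}$ (Pinelis, 1994, Theorem 3.5). Here $\sum_kB_k^2\le K^2M^2$. Taking $t=1/(4K^2M^4)$ therefore gives $\mathrm E\exp(t|\mathbf d'|_2^2)\le3$. So $|\mathbf d'|_2^2\le CK^2\log p$ with probability $1-O(p^{-4})$. The triangle inequality also gives $|\mathbf d'|_2^2\le K^2M^2q$. Hence
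$$|\mathbf d'|_2^2\le C(\log n)\min(q,\log p).$$
If $\log p\le q$, then $\log n\le2\log q$. If $\log p>q$, then $q\log n\le2q\log\log p\le2\log q\log p$, because $x/\log x$ increases for $x\ge e$. This proves (C.1).

The vector $\mathbf X\mathbf b$ is $N(\mathbf 0,\Omega_{jj}^{-1}\mathbf I)$ and is independent of the columns of $\mathbf X$ other than $j$. For any vector $\mathbf v$ determined by those columns, a Gaussian tail bound and (C.1) give
$$|\mathbf v^{\mathrm T}(\mathbf w_j-\mathbf W\boldsymbol\beta_j)|\le C|\mathbf v|_2(\log q/q)^{1/2}$$
with probability $1-O(p^{-4})$. Apply this first to the rows of $(\mathbf W_{\mathcal N_j}^{\mathrm T}\mathbf W_{\mathcal N_j})^{-1}\mathbf W_{\mathcal N_j}^{\mathrm T}$, which have norm at most $L^{1/2}$ on the event in (ii). Apply it next to the projections of the $\mathbf w_k$, $k\ne j$, onto the orthogonal complement of the columns in $\mathcal N_j$. These are $O(p^2)$ vectors over all $j$. For large $q$, they give the two bounds in (iii). ∎

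### Web Appendix D. Proofs of Theorems 2, 3 and 4

*Proof of Theorem 2.* Work on the event of Proposition 1, with $\tau=q^{-1/2}\log q$ and $\lambda=q^{-1/2+\delta}$. For large $q$, we have $m\tau^2\ge30000L^3$ and $\lambda\ge12\tau$. Thus Theorem 1 applies with $s=4L/\tau^2\le n$. Computing the ranks costs $\widetilde O(np)$.

For (ii), take $\delta'<\delta$ with $\chi(\delta')\le\chi(\delta)+\varepsilon/2$. For large $q$, $\tau$ is small and $\lambda\ge\tau^{1-2\delta'}$. If $n\le p^c$, then $\tau\ge p^{-c}$. Apply Theorem 1(b) with $\delta'$ and $\varepsilon/2$. Its second term is absorbed when $c\le1/3$, because $\chi\ge4/3$.

For (iii), suppose first that $s_0\le4L/\tau^2$. Proposition 1(iii) then gives (4.1) with $s=s_0$. Otherwise, the choice $s=4L/\tau^2$ is already smaller than $s_0$. Apply Theorem 1(a) with $h=1$, noting that $g=n^\delta$ up to powers of $\log p$.

For (i), part (ii) with $\varepsilon=\delta/4$ gives $O(p^{2-\delta/4})$ when $n\le p^c$. If $p^c<n\le p^{1/4}$, let $h=\lfloor\log p/(4\log n)\rfloor$. Then $h$ is bounded and $p^{1/8}\le n^h\le p^{1/4}$. Up to powers of $\log p$, we have $g\ge p^{\delta/8}$. With $N=p^{1-\delta/8}$, we also have $n^h\le N^{0.3}$. Theorem 1(a) gives the cost $N^{2+o(1)}+\widetilde O(p^{3/2})=p^{2-\delta/4+o(1)}$. ∎

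*Proof of Theorem 3.* Use the same event and parameters. Since $\sum_{k\ne j}\rho_{jk}^2\le|\boldsymbol\Omega_{(j)}|_2^2\le M^2$, we have $s_0\le1+M^2/\kappa^2$. For large $C$, the sample size condition gives $2s_0\le4L/\tau^2$ and $\kappa\ge13LM^{1/2}\lambda$. For $k\in\mathcal N_j$, we have $|\beta_{jk}|\ge\kappa M^{-1/2}$, and hence $|\beta^o_{jk}|\ge12L\lambda$.

Consider a round in which $|\mathcal U_j\triangle\mathcal N_j|\le s_0$ for all $j$, as holds initially. Theorem 1 applies with $s=2s_0$ and $\boldsymbol\beta_j^*=\boldsymbol\beta_j^o$. Fix $j$, omit it, and put $\boldsymbol\Delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta^o$. The residual correlations of $\boldsymbol\beta^o$ vanish on $\mathcal N$ and have magnitude at most $\lambda$ at the other $k\ne j$. Comparing objective values gives
$$\tfrac12|\mathbf W\boldsymbol\Delta|_2^2\le\lambda|\boldsymbol\Delta_{\mathcal N^c}|_1+\lambda|\boldsymbol\Delta_{\mathcal N\setminus\mathcal U}|_1-\lambda|\boldsymbol\Delta_{\mathcal N^c\setminus\mathcal U}|_1=\lambda|\boldsymbol\Delta_{\mathcal U\triangle\mathcal N}|_1 .$$
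As $|\boldsymbol\Delta|_0\le m$, it follows that $|\boldsymbol\Delta|_2^2\le4L^2\lambda^2|\mathcal U\triangle\mathcal N|$.

The numerical error $1/p$ is at most $3L\lambda$. So every index misclassified by the next set $\mathcal U^+$ has $|\Delta_k|\ge3L\lambda$. Therefore
$$|\mathcal U^+\triangle\mathcal N|\le\tfrac49|\mathcal U\triangle\mathcal N|.$$
After $\lceil\log_2p\rceil$ rounds, no index is misclassified. The extra factor $\log p$ in the cost is absorbed by the bounds in the preceding proof, on decreasing $\varepsilon$. ∎

*Proof of Theorem 4.* We combine matching pursuit (Mallat and Zhang, 1993) with the inversion argument of Cai et al. (2011). Assume $\varepsilon<1$. Take the constants $c_1\le1$ and $\zeta$ from Lemma 3 for $\varepsilon/2$, and put $\lambda=c_1t/(16s_1^2)$. Because $s_1/t\ge2$, we can choose $A$ so that $q\ge C\lambda^{-2\zeta-2}$ for any prescribed $C$. We then choose $c$ so small that $\lambda\ge p^{-c_1}$ and $n\le p^{\varepsilon/4}$.

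For node $j$, start with the $j$th coordinate vector $\mathbf v=\mathbf e_j$, and use $\mathbf u_j=\mathbf W\mathbf v$ in Lemma 3. If the search returns $k$, subtract $a_{jk}$ from $v_k$. If it reports that all correlations are below $\lambda$, stop this node.

An update lowers $|\mathbf u_j|_2^2$ by $a_{jk}^2\ge\lambda^\zeta|a_{jk}|\ge\lambda^{2\zeta}$. Each node therefore has at most $\lambda^{-2\zeta}\le p^{\varepsilon/4}$ updates, and $|\mathbf v|_1\le1+\lambda^{-\zeta}$. Running all nodes together gives the stated cost and probability.

At termination, put $\gamma=\mathbf w_j^{\mathrm T}\mathbf W\mathbf v$. Proposition 1(i) gives
$$|\boldsymbol\Sigma\mathbf v-\gamma\mathbf e_j|_\infty\le\lambda+Cq^{-1/2}|\mathbf v|_1\le2\lambda .$$
Multiplying by $\boldsymbol\Omega$ yields $|\mathbf v-\gamma\boldsymbol\Omega_{(j)}|_\infty\le2\lambda s_1$. Since $v_j=1$ and $\Omega_{jj}\le s_1$, we get $\gamma\ge1/(2s_1)$.

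The matrix $\widetilde{\boldsymbol\Omega}$ with columns $\mathbf v/\gamma$ thus satisfies $|\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega|_\infty\le4\lambda s_1^2\le t/4$. Set $\widetilde\rho_{jk}=-\widetilde\Omega_{jk}(\widetilde\Omega_{jj}\widetilde\Omega_{kk})^{-1/2}$. As $\Omega_{jj}\ge1$, the denominator is at least $1/2$ and has relative error at most $t/4$. The numerator and the denominator each contribute at most $t/2$ to $|\widetilde\rho_{jk}-\rho_{jk}|$. ∎

### Web Appendix E. Proofs of Theorem 5 and Proposition 2

*Proof of Theorem 5.* We may assume $\varepsilon<1/2$. Take two lists of $p$ vectors in $\{0,1\}^D$, where $D=\lceil C\log p\rceil$ and $C$ is any fixed constant. We construct a matrix with $2p$ columns.

The first step is the Chebyshev embedding of Valiant (2015), which Ahle et al. (2016) used for hardness. Let $T_h$ be the Chebyshev polynomial of degree $h=\lceil4D^{1/2}\log\log p\rceil$, and put $f(z)=T_h\{1+(1-z)/D\}$. Then $|f(z)|\le1$ for $z=1,\ldots,D$. For large $p$,
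$$f(0)\ge\tfrac12\{1+(2/D)^{1/2}\}^h\ge\log^2p .$$
The absolute coefficients of $f$ sum to at most $9^h$, and $(9D)^h=p^{o(1)}$. Expansion in tensor powers therefore gives maps $\psi,\psi'$ into a unit ball of dimension $p^{o(1)}$ such that
$$\psi(\mathbf y)^{\mathrm T}\psi'(\mathbf y')=\gamma f(\mathbf y^{\mathrm T}\mathbf y'),\qquad\gamma=p^{-o(1)}\le1 .$$
Put $\mathbf v_i=\psi(\mathbf y_i)$ on the first list and $\mathbf v_i=\gamma\psi'(\mathbf y_i)$ on the second. For $j$ in the second list and $k\ne j$, we have $|\mathbf v_j^{\mathrm T}\mathbf v_k|\le\gamma^2$. The only exceptions are orthogonal pairs across the lists, for which the inner product is at least $\gamma^2\log^2p$.

The second step enforces Condition 1. Let $N=\lceil p^{1/10}\rceil$. Draw independent random sign vectors $\mathbf x_i$ and $\mathbf x_i'$, scaled to unit norm, in dimensions $N$ and $\lceil N\gamma^{-4}\rceil$. Define
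$$\mathbf w_i=\big(\mathbf v_i\otimes\mathbf x_i,\ (1-|\mathbf v_i|_2^2)^{1/2}\mathbf x_i'\big),\qquad\lambda=\gamma^2N^{-1/2}\log p .$$

Let $m=\lfloor cN/\log p\rfloor$. With probability $1-o(1)$, every Gram matrix of at most $m$ of the $\mathbf x_i$ has eigenvalues in $[1/2,2]$, and likewise for the $\mathbf x_i'$ (Baraniuk et al., 2008). If $\mathbf G$ is such a matrix and $\mathbf B$ is positive semidefinite, the Schur product theorem gives
$$\operatorname{diag}(\mathbf B)/2\preceq\mathbf B\circ\mathbf G\preceq2\operatorname{diag}(\mathbf B).$$
A Gram matrix of at most $m$ of the $\mathbf w_i$ is a sum of two such products, whose diagonals add to the identity. Hence Condition 1 holds with $L=2$. Also $n=p^{1/10+o(1)}$ and $\lambda=m^{-1/2}p^{-o(1)}$. So (4.2) and $\lambda\ge m^{-1/2-\delta}$ hold for large $p$.

By Hoeffding's inequality, with probability $1-o(1)$, all distinct pairs satisfy
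$$|\mathbf x_j^{\mathrm T}\mathbf x_k|\le C(\log p/N)^{1/2},\qquad|\mathbf x_j'^{\mathrm T}\mathbf x_k'|\le C\gamma^2(\log p/N)^{1/2}.$$
If there is no orthogonal pair, every node of the second list has all its correlations below $\lambda$ in magnitude. Its only lasso solution is then zero.

Suppose instead that $(j,k)$ is an orthogonal pair, with $j$ in the second list. The Paley–Zygmund inequality gives $|\mathbf x_j^{\mathrm T}\mathbf x_k|\ge N^{-1/2}/2$ with probability at least $3/16$. Together with the preceding bounds, this implies $|\mathbf w_j^{\mathrm T}\mathbf w_k|\ge2\lambda$. The optimality conditions then force $|\mathbf W\widehat{\boldsymbol\beta}_j|_2\ge\lambda$. Every minimizer at $j$ therefore has norm at least $\lambda(2p)^{-1/2}\gg1/p$.

The supposed algorithm distinguishes these two cases. The construction takes time $p^{11/10+o(1)}$, and we halt the algorithm if it exceeds its time bound. Majority votes and a constant number of independent constructions then decide the orthogonal vectors problem with bounded error in time $O(p^{2-\varepsilon})$, for every $C$. This contradicts the hypothesis. ∎

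*Proof of Proposition 2.* Expand $\mathcal K$ in the orthonormal Hermite bases of $\mathbf x$ and $\mathbf y$, indexed by $\mathbf a\in\{0,1,\ldots\}^n$. Its coefficient matrix $\mathbf K$ has rank at most $R$ and squared Hilbert–Schmidt norm $\mathrm E_0\mathcal K^2$. Mehler's formula gives $\mathrm E_\kappa\mathcal K=\sum_{\mathbf a}\kappa^{|\mathbf a|_1}K_{\mathbf a\mathbf a}$.

Let $d_1\ge d_2\ge\cdots$ list the numbers $\kappa^{|\mathbf a|_1}$. Von Neumann's trace inequality and the Cauchy–Schwarz inequality give $(\mathrm E_\kappa\mathcal K)^2\le\mathrm E_0\mathcal K^2\sum_{i\le R}d_i^2$. Since $\kappa^{2/(1-2\delta)}\le1/n$, Hölder's inequality gives
$$\sum_{i\le R}d_i^2\le R^{2\delta}\Big(\sum_{\mathbf a}n^{-|\mathbf a|_1}\Big)^{1-2\delta}=R^{2\delta}(1-1/n)^{-n(1-2\delta)}\le4R^{2\delta}.$$
Taking square roots completes the proof. ∎
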